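# A SHORT PROOF OF THE POLYNOMIAL BOUND FOR MAXIMUM BALANCED FLOWS WITH A CONSTANT BALANCING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract** A. Nakayama showed that the maximum balanced flow problem with a constant balancing rate $r$ ($0<r\le 1$) can be solved in $O(\min(m,\lfloor 1/r\rfloor)T(n,m))$ time. Here $T(n,m)$ is the cost of one maximum flow computation on $n$ vertices and $m$ arcs with lower and upper capacities. We give a short proof of this theorem in its full generality, which allows nonnegative real capacities, additive terms of either sign and infeasible instances. The optimal value is the last term of a recurrence whose length and coefficients are fixed in advance. The proof consists of the max-flow min-cut theorem and one induction.

## 1. Introduction

A flow is balanced, in the sense of M. Minoux [9], when no arc carries more than a prescribed share of its total value. The failure of one arc can then destroy at most that share. U. Zimmermann [12], [13] studied a submodular generalization and the complexity of the dual method for finding a largest balanced flow.

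A. Nakayama [10] treated a constant share $r$, allowing lower capacities and additive terms in the balancing constraints. He obtained the bound $O(\min(m,\lfloor 1/r\rfloor)T(n,m))$ by Newton's method. His proof compares slopes of minimum cuts with one-sided derivatives of a concave function, treats its corners separately, and passes through three classes of instances. The now standard analysis of the discrete Newton method (see S. T. McCormick and T. R. Ervolina [8] and T. Radzik [11]) shortens this argument, and gives the simplest earlier proof known to us. It still has four tasks: to extract a slope from a minimum cut, to show that the iterates remain upper bounds, to prove termination from the monotonicity of the slopes, and to justify each exit that declares infeasibility.

When lower capacities and additive terms are absent, the zero flow is balanced and feasibility is not an issue. If, moreover, $1/r$ is an integer, we have the multiroute flow problem of W. Kishimoto and M. Takeuchi [7], [5]. Kishimoto [6] also considered other values of $r$. Simplified treatments of multiroute flows are given in [1] and [2], and D. Du and R. Chandrasekaran [3] relate the multiroute algorithms to Newton's method. This line of work is the closest to ours. In particular, the idea of using the iteration counter in place of a computed slope is due to Kishimoto and Takeuchi, and we do not claim it. (Our account of [5]–[7] is from memory.)

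In this paper, we show that such a recurrence solves the whole of Nakayama's problem, and we prove this by applying one linear identity twice. No cut or slope is extracted, and no derivative or concavity argument is used. The number of iterations is part of the definition of the algorithm. Infeasible instances need no analysis, since the only flow that can be returned is visibly balanced. The one result quoted is the max-flow min-cut theorem.

## 2. Maximum Balanced Flow Problem

Let $G=(V,A)$ be a directed graph with $n$ vertices, $m\ge1$ arcs, a source $s$ and a sink $t\ne s$. Each arc $a$ has real capacities $0\le\underline c(a)\le\bar c(a)$ and a real number $\beta(a)$. A rate $r$ with $0<r\le1$ is given. For $w:A\to\mathrm R$ and $K\subseteq A$ we write $w(K)=\sum_{a\in K}w(a)$.

A *flow* is a function $f:A\to\mathrm R_+$ which is conserved at all vertices other than $s$ and $t$, and whose *value* $v(f)$, the net outflow from $s$, is nonnegative. For a real $y$, let $N_y$ be the network on $G$ with the capacity constraints

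$$\underline c(a)\le f(a)\le\min(\bar c(a),\ ry+\beta(a))\qquad(a\in A).\tag{1}$$

A flow $f$ is *balanced* if it satisfies (1) with $y=v(f)$. The problem of [10] is the following.

(P) Find a balanced flow of maximum value, or report that no balanced flow exists.

As in [10], the subroutine is a maximum flow computation with lower and upper capacities, which returns a maximum flow or reports that there is no flow. Its time is denoted by $T(n,m)$, where $T(n,m)\ge m$, and arithmetic operations on reals have unit cost.

A *cut* is a set $S\subset V$ with $s\in S$ and $t\notin S$. The sets of arcs leaving and entering $S$ are denoted by $A^+(S)$ and $A^-(S)$.

**Theorem 1** [4, Chapter I]. If a network with lower capacities $\underline c$ and upper capacities $c$ has a flow, then its maximum flow value is the minimum of $c(A^+(S))-\underline c(A^-(S))$ over all cuts $S$. □

Whenever $N_y$ has a flow, let $F(y)$ be its maximum flow value, and define the *deficit*

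$$d(y)=y-F(y).$$

For a cut $S$ and a set $K\subseteq A^+(S)$, we call the function

$$\ell_{S,K}(y)=(1-r|K|)\,y-\beta(K)-\bar c(A^+(S)\setminus K)+\underline c(A^-(S))\tag{2}$$

a *line*. Lines appear only in the proofs. Put

$$p_k=1-kr,\qquad q=\min(m+1,\lceil1/r\rceil).$$

Since $|K|\le m$, the slope of a line, if positive, is one of $p_0>p_1>\dots>p_{q-1}>0$.

**Proposition 2.** If $N_y$ has a flow, then $d(y)$ is the maximum of $\ell(y)$ over all lines $\ell$.

*Proof:* A sum of minima can be minimized term by term. Letting $K$ be the set of arcs on which the term $ry+\beta(a)$ is chosen, we get, for each cut $S$,

$$\sum_{a\in A^+(S)}\min(\bar c(a),ry+\beta(a))-\underline c(A^-(S))=\min_{K\subseteq A^+(S)}\bigl(y-\ell_{S,K}(y)\bigr).$$

By Theorem 1, the minimum of the left side over $S$ is $F(y)$. □

## 3. Algorithm and Its Complexity

We start above all flow values and repeatedly subtract a multiple of the deficit:

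$$y_0=\bar c(A),\qquad y_{k+1}=y_k-\frac{d(y_k)}{p_k}\qquad(k=0,1,\dots,q-1).\tag{3}$$

The step from $y_k$ is short enough not to pass the value of any balanced flow. It is also long enough to make every line of slope at least $p_k$ nonpositive. The next proposition makes these two statements precise.

**Proposition 3.** Suppose that there is a balanced flow of value $z$. Then, for $k=0,1,\dots,q$, the numbers $y_k$ and $d(y_k)$ are defined, and

(i) $y_k\ge z$ and $d(y_k)\ge0$;

(ii) every line that is positive at $y_k$ has slope $p_j$ for some $j$ with $k\le j<q$.

In particular, $y_q\ge z$ and $d(y_q)=0$.

*Proof:* The given flow is a flow in $N_y$ for every $y\ge z$. So $d(y)$ is defined, and Proposition 2 applies, for all such $y$. Since $F(z)\ge z$, every line satisfies $\ell(z)\le d(z)\le0$. Hence

$$\text{a line that is positive at some }y\ge z\text{ has positive slope.}\tag{4}$$

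We use induction on $k$. For $k=0$, (i) holds because no flow satisfying (1) has value above $\bar c(A)$, and (ii) follows from (4).

Assume (i) and (ii) for some $k<q$. If $d(y_k)=0$, then $y_{k+1}=y_k$ and no line is positive there, so both statements hold for $k+1$. Let $d(y_k)>0$. By (3), a line $\ell$ of slope $p$ satisfies

$$\ell(y_{k+1})=\ell(y_k)-\frac{p}{p_k}\,d(y_k).\tag{5}$$

First take a line with $\ell(y_k)=d(y_k)$. By (ii) we have $0<p\le p_k$, so (5) gives $\ell(y_{k+1})\ge0\ge\ell(z)$. As $p>0$, it follows that $y_{k+1}\ge z$, and then $d(y_{k+1})\ge\ell(y_{k+1})\ge0$. This is (i) for $k+1$.

Next take any line with $p\ge p_k$. Since $\ell(y_k)\le d(y_k)$, (5) gives $\ell(y_{k+1})\le0$. Together with (4), this is (ii) for $k+1$.

Finally, (ii) for $k=q$ says that no line is positive at $y_q$. Thus $d(y_q)\le0$, and (i) gives equality. □

This leads to the following algorithm.

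**Algorithm 3.1:**

Step 1: Compute $y_0,y_1,\dots,y_q$ by (3), and then a maximum flow $f$ in $N_{y_q}$.

Step 2: If Step 1 was interrupted by a network with no flow, or if $v(f)\ne y_q$, report that (P) is infeasible. Otherwise, return $f$.

We now obtain Nakayama's theorem.

**Proposition 4.** For every constant rate $0<r\le1$, all real capacities $0\le\underline c\le\bar c$ and all real $\beta$, Algorithm 3.1 solves (P). It uses at most $\min(m,\lfloor1/r\rfloor)+2$ maximum flow computations on $G$, and runs in $O(\min(m,\lfloor1/r\rfloor)\,T(n,m))$ time.

*Proof:* A returned flow is a flow of value $y_q$ in $N_{y_q}$, and so it is balanced. The answer is therefore correct when no balanced flow exists. If one exists, Proposition 3 shows that Step 1 is completed and that $v(f)=y_q$. The sequence (3) does not depend on $z$, so $y_q\ge z$ holds for the value $z$ of every balanced flow. Hence $f$ is optimal.

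There are at most $q+1\le\min(m,\lfloor1/r\rfloor)+2$ maximum flow computations, each with $O(m)$ further operations. The time bound follows because $\min(m,\lfloor1/r\rfloor)\ge1$. □

**Remark.** Identity (5) also gives the running time of Nakayama's own procedure [10, Algorithm 3.3 and Proposition 7], whether or not (P) is feasible. That procedure starts with a nonnegative deficit. Unless it stops, it replaces $y$ by $y'=y-d(y)/p$, where $d(y)\ne0$ and $p>0$ is the slope of a line attaining $d(y)$. This line vanishes at $y'$, so the deficit stays nonnegative as long as it is defined. By (5), with this divisor in place of $p_k$, no line of slope at least $p$ is positive at $y'$. The divisors therefore decrease strictly within $\{p_0,\dots,p_{q-1}\}$, and there are at most $q$ replacements.

**Example.** Let $G$ consist of three parallel arcs $a_1,a_2,a_3$ from $s$ to $t$. Let their data $(\underline c,\bar c,\beta)$ be $(1,2,1)$, $(1,9,-1)$ and $(0,25,1)$, and let $r=1/3$. Then $q=3$, and Step 1 proceeds as follows.

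| $k$ | $y_k$ | upper capacities in $N_{y_k}$ | $F(y_k)$ | $d(y_k)$ | $p_k$ |
|---|---|---|---|---|---|
| 0 | 36 | 2, 9, 13 | 24 | 12 | 1 |
| 1 | 24 | 2, 7, 9 | 18 | 6 | 2/3 |
| 2 | 15 | 2, 4, 6 | 12 | 3 | 1/3 |
| 3 | 6 | 2, 1, 3 | 6 | 0 | – |

The algorithm returns the flow $(2,1,3)$ of value 6. If $\underline c(a_2)$ is raised to 2, the same numbers $y_k$ are computed, but $N_6$ has no flow, and the algorithm reports that (P) is infeasible.
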